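# Adaptive Metropolis with infinite variance: a sharp threshold between consistency and escape to infinity

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive Metropolis algorithm is a stochastic approximation scheme with iterate-dependent Markov noise: it learns the covariance of its proposal from the samples that this proposal generates. If the target has infinite variance, there is no covariance to learn, and it has been open whether the samples remain valid.

We settle this question for the $d$-dimensional Student distribution with $\nu<2$ degrees of freedom, except at one critical value. If $\nu>2d/(d+4)$, the strong law of large numbers holds. If $\nu<2d/(d+4)$, the chain almost surely escapes to infinity faster than every power of the number of iterations. In particular, the algorithm is consistent for the Cauchy distribution in dimensions one to three and fails in every dimension from five on. In the consistent regime with $d\ge2$, we also find the exact growth exponent of the learned covariance.

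## 1 Introduction and organization

The adaptive Metropolis (AM) algorithm of Haario, Saksman and Tamminen [8] is the prototype of a sampler that learns a preconditioner online. Its proposal covariance is a multiple of the regularized empirical covariance of all past samples.

The strong law of large numbers was proved in [8] for bounded targets with bounded support. Saksman and Vihola [16] extended it to targets with super-exponential tails and regular contours; see also [7]. Other results keep the covariance in a compact set or otherwise modify the algorithm [2, 3, 6]. The recent result of Chotard [5] assumes a second-moment bound on the adaptive chain. The survey [12] discusses the difficulty of proving stability without such devices.

None of these results covers the unmodified algorithm on a target with infinite variance. Vihola [18] observed numerically that the AM covariance is unstable on such a Student target, and proposed a different algorithm. Instability of the covariance does not, however, decide whether the samples are correct. We know of no earlier theorem that decides this in either direction. The standard counterexamples for adaptive samplers, such as those in [15], use specially constructed adaptation rules. We show that both outcomes occur for the ordinary rule on Student targets, and we locate the boundary between them.

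Our basic tool is the approximate invariance of occupation measures, tested against suitable functions. Borkar [4] and Karmakar [10, Chapter 2] use it for stochastic approximation with controlled Markov noise and stable iterates. Our iterates are unstable, so we apply it on random intervals over which a log-determinant grows by a fixed amount. Such intervals are familiar from linear bandits [1]. We also use a perturbed test function [11], which we bound by the forward-backward martingale argument of [13, 14]. The time scale $\sqrt n$ on which the AM covariance can grow was identified for a flat target in [17]. Polynomial drift functions for non-adaptive heavy-tailed Metropolis chains appear in [9]. Every estimate that we need is proved below.

Section 2 defines the problem and states the theorem, and Section 3 proves it. Section 4 discusses the assumptions, and Section 5 lists open questions.

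## 2 Problem definition, assumptions and notation

### 2.1 Problem definition

Let $\pi$ be a density on $\mathbb R^d$ and put $a(x,y)=\min\{1,\pi(y)/\pi(x)\}$. Given $X_1,\dots,X_k$, set

$$
M_k=\frac1k\sum_{i\le k}X_i,\qquad T_k=k\Sigma_0+\sum_{i\le k}(X_i-M_k)(X_i-M_k)^\top,\qquad S_k=\frac{\sigma^2}{k}T_k .
$$

The algorithm draws $Y\sim N(X_k,S_k)$. It sets $X_{k+1}=Y$ with probability $a(X_k,Y)$, and $X_{k+1}=X_k$ otherwise. When $\Sigma_0$ is a multiple of the identity, this is the algorithm of [8], without burn-in and with the divisor $k$ in the sample covariance. We assume the following.

**(A1)** $\pi$ is a Student density with $\nu\in(0,2)$ degrees of freedom and arbitrary location and positive definite scatter matrix.

**(A2)** The point $X_1$, the scale $\sigma>0$ and the positive definite matrix $\Sigma_0$ are fixed but arbitrary.

**Theorem 1.** *Assume (A1) and (A2), and put $\nu_c=2d/(d+4)$.*

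*(a) If $\nu<\nu_c$, then $\log|X_n|/\log n\to\infty$ a.s.*

*(b) If $\nu>\nu_c$, then for every bounded Borel function $f$,*
$$
\frac1n\sum_{k\le n}f(X_k)\to\pi(f)\quad\text{a.s.}
$$
*If in addition $\nu<d$, which is automatic for $d\ge2$, then a.s. every eigenvalue of $S_n$ equals $n^{(2-\nu)/(2\nu)+o(1)}$.*

**Corollary 1.** *For the Cauchy distribution ($\nu=1$), AM satisfies the strong law when $d\le3$ and is a.s. transient when $d\ge5$.*

**Remark 1.** For each fixed proposal covariance, the Metropolis chain satisfies the strong law. The failure in (a) is therefore caused by learning, and no choice of $\sigma$ or $\Sigma_0$ prevents it. For every $\nu<2$ it occurs as soon as $d>4\nu/(2-\nu)$.

### 2.2 Definitions and notation

An affine change of variables only changes $X_1$ and $\Sigma_0$. We may therefore take

$$
\pi(x)\propto r(x)^{-p},\qquad r(x)=(1+|x|^2)^{1/2},\qquad p=d+\nu .
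$$

Write $|x|_S=(x^\top S^{-1}x)^{1/2}$ and $\omega=(\nu+2)/4\in(1/2,1)$. Define

$$
r_k=r(X_k),\quad \tau_k=\sum_{i\le k}r_i^2,\quad s_k=\sqrt{\tau_k/k},\quad w_k=\frac{r_k}{s_k},\quad \kappa_k=\frac{\tau_k}{\lambda_{\min}(T_k)},
$$
$$
Z_k=|X_k|_{S_k},\qquad m_k=|M_k|_{S_k},\qquad D_k=|X_k-M_k|_{S_k}.
$$

Here $s_k$ is the overall scale, since $s_k^2\asymp\operatorname{tr}S_k+|M_k|^2$. The ratio $\kappa_k$ compares this scale with the narrowest direction of the proposal.

Our clock is $\ell_k=\log\det(\Sigma_0^{-1}T_k)+\log k$, with increments $\delta_k=\ell_k-\ell_{k-1}$. We have

$$
T_k=T_{k-1}+\Sigma_0+\tfrac{k-1}{k}(X_k-M_{k-1})(X_k-M_{k-1})^\top
$$

and $X_k-M_k=\frac{k-1}k(X_k-M_{k-1})$. Thus $T_k$ is increasing, and $\det T_{k-1}\le(1-\sigma^2D_k^2/k)\det T_k$. It follows that

$$
\delta_k\ge\frac{1+\sigma^2D_k^2}{k},\qquad e^{-\delta_k}S_{k-1}\preceq S_k\preceq e^{\delta_k}S_{k-1}. \tag{1}
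$$

Also, $\log k\le\ell_k\le(d+1)\log\tau_k+O(1)$.

Fix $L\ge1$. The *stage* that starts at a stopping time $t$ consists of the times $k\ge t$ with $\ell_k<\ell_t+L$. Sums and counts with no stated range run over this stage. We write $\mathbb E_t$ for expectation given the history $\mathcal F_t$.

The positive constants $c,C$ may depend on all fixed parameters, including $L$ and a small exponent $\epsilon>0$. They never depend on $t$ or on the history. The constants $c_*,C_*$, and those implicit in an exponent $O(\epsilon)$, are also independent of $L$ and $\epsilon$. Statements about a stage are asserted for small $\epsilon$ and all $t$ above a deterministic threshold.

By (1), $|M_k-M_t|_{S_t}\le C\sum_{t<i\le k}D_i/i\le C$ during a stage. Hence, throughout a stage,

$$
k\asymp t,\quad S_k\asymp S_t,\quad s_k\asymp s_t,\quad 1+m_k\asymp1+m_t,\quad \#\{k:D_k\ge u\}\le1+Ct/u^2 . \tag{2}
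$$

For a fixed covariance $S$, write $\xi=S^{1/2}z$ with $z$ standard Gaussian, $y=x+\xi$ and $a=a(x,y)$. Let $\alpha=\mathbb E[a]$, let $q$ be the maximum of the $N(0,S)$ density, and define the *drift*

$$
\mathcal D_Sf(x)=\mathbb E[a\,(f(y)-f(x))].
$$

The symbols $\alpha_k,q_k,\mathcal D_k$ refer to $x=X_k$ and $S=S_k$.

## 3 Main results

We first describe where the threshold comes from. This paragraph is heuristic and is not used in the proofs. Suppose that $S_n\approx s^2I$. Outside radius $s$ the chain resembles a Bessel process. An excursion reaches radius $Zs$ with probability $Z^{-(\nu+2)}$, lasts $Z^2$ steps, and adds $Z^4s^2$ to $T_n\approx ns^2I$. Doubling the covariance thus needs $Z=n^{1/4}$ and takes about $n^{\omega}$ attempts. Inside radius $s$ most proposals are rejected. A point at radius $sn^{-1/d}$ holds the chain for $n$ steps, and reaching one takes about $n^{1-\nu/d}$ attempts. The covariance runs away when $\omega<1-\nu/d$, which is the condition $\nu<\nu_c$. The main difficulty is to prove that $S_n$ really does stay nearly isotropic.

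### 3.1 Basic estimates

**Lemma 1.** *Let $f_k:\mathbb R^d\to[0,B]$ be $\mathcal F_k$-measurable functions. Suppose that $|f_{k}(X_{k})-f_{k-1}(X_{k})|\le CB\delta_{k}$ for all $k>t$ in the stage. Then $|\mathbb E_t\sum_k\mathcal D_kf_k(X_k)|\le CB$.*

*Proof.* Let $t'$ be the first time after the stage. Optional stopping gives

$$
\mathbb E_t\sum_k\mathcal D_kf_k(X_k)=\mathbb E_tf_{t'-1}(X_{t'})-f_t(X_t)-\mathbb E_t\sum_{t<k<t'}\big(f_k(X_k)-f_{k-1}(X_k)\big), \tag{3}
$$

and $\sum_{t<k<t'}\delta_k\le L$. ∎

**Lemma 2.** *The following hold uniformly in $x$ and $S$, with $r=r(x)$ and $Z=|x|_S$.*

*(i) $(1+|\xi|/r)^{-p}\le a\le3^p(1+|\xi|/r)^{-p}$. Consequently $\alpha\le Cqr^d$, and $\alpha\ge2^{-p}$ if $r^2\ge\operatorname{tr}S$. Moreover, $\mathbb E[a\phi(|z|)]\le3^p\alpha\,\mathbb E\phi(|z|)$ for every nondecreasing $\phi\ge0$.*

*(ii) Let $\Delta=|y|_S^2-|x|_S^2$ and $e(x,y)=\operatorname{sign}(|y|-|x|)$. Then*
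$$
-\nu\alpha-p\,\mathbb E[a\,e(x,y)]\le\mathbb E[a\Delta]\le2d\alpha,\qquad \mathbb E[a\Delta^2]=\alpha\big(4Z^2+O(1+Z)\big).
$$

*(iii) $\mathcal D_S\,r^{2p+2}\ge(p+1)r^{2p}\operatorname{tr}S$.*

*(iv) Let $\theta\in(0,d)$ with $\theta\ne d-\nu$. There are $\eta\in(0,1)$ and $c>0$ with the following property. If $R\ge1$ and $R/\eta\le r\le\eta\lambda_{\min}(S)^{1/2}$, then $\mathcal D_S\max(r,R)^{-\theta}$ has the sign of $\theta-(d-\nu)$ and absolute value at least $cqr^{d-\theta}$.*

*Proof.* (i) We have $a=(r/\max\{r,r(y)\})^p$ and $(r+|\xi|)/3\le\max\{r,r(y)\}\le r+|\xi|$. The bounds on $\alpha$ follow by integration and by Jensen's inequality. Given the direction of $z$, the function $(1+|\xi|/r)^{-p}$ decreases in $|z|$. It is therefore negatively correlated with $\phi(|z|)$, which gives the last claim.

(ii) Gaussian integration by parts states that

$$
\mathbb E[\xi^\top S^{-1}F(y)]=\mathbb E[\operatorname{div}F(y)]. \tag{4}
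$$

We have $\nabla_ya=-pa\,\mathbf 1\{|y|>|x|\}\,y/r(y)^2$. Put $J=\xi^\top S^{-1}y$, so that $\Delta=2J-|z|^2$. Taking $F=ay$ gives

$$
d\alpha-p\,\mathbb E[a\mathbf 1\{|y|>|x|\}]\le\mathbb E[aJ]\le d\alpha .
$$

Taking $F=a\xi$ gives $\mathbb E[a|z|^2]\le d\alpha$, because $\xi^\top y\ge0$ when $|y|>|x|$. Since $2\cdot\mathbf 1\{|y|>|x|\}=1+e(x,y)$ a.s., the first claim follows. Taking $F=aJy$ gives $\mathbb E[aJ^2]=\mathbb E[a|y|_S^2]+O(\mathbb E[a|J|])$. Together with (i), this proves the second claim.

(iii) For $v>0$ we have $\min(1,v^{-p/2})(v^{p+1}-1)\ge(p+1)(v-1)$. Indeed, the left side is convex on each side of $1$ and has slope $p+1$ there. Take $v=r(y)^2/r^2$ and use $\mathbb E(v-1)=\operatorname{tr}S/r^2$.

(iv) Substitute $y=ru$. By dominated convergence, as $\eta\to0$ the drift divided by $qr^{d-\theta}$ tends uniformly to

$$
\int\min(1,|u|^{-p})(|u|^{-\theta}-1)\,du=|\mathbb S^{d-1}|\Big(\frac1{d-\theta}-\frac1d+\frac1{\nu+\theta}-\frac1\nu\Big).
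$$

The bracket equals $\theta p(\theta+\nu-d)/[d\nu(d-\theta)(\nu+\theta)]$. ∎

We shall expand functions of a large quadratic form $V\le|x|_S^2$ to second order. By part (i), the event $\{|z|>V^{1/4}\}$ contributes $\alpha$ times a quantity that decays faster than every power of $V$. Part (i) also bounds the third-order term, which is of lower order. For example, part (ii) gives a constant $K_0$ such that

$$
\mathcal D_S(1+|\cdot|_S^2)^{-d}(x)\ge\big(2d(d+1)-2d^2-o(1)\big)\alpha Z^{-2d-2}\ge\alpha Z^{-2d-2}\quad\text{for }Z\ge K_0. \tag{5}
$$

We call a term *negligible* if it decays faster than every power of $t$.

The term $\mathbb E[a\,e(x,y)]$ in part (ii) need not be small when $S$ is ill-conditioned. The next lemma removes it with no condition on the shape of $S$.

**Lemma 3.** *Let $N=\lceil\log^3t\rceil$. There are $\mathcal F_k$-measurable functions $\chi_k$, for $k$ in the stage, such that $|\chi_k|\le N$, $|\chi_k-\chi_{k-1}|\le CN^2\delta_k$ and, uniformly in $x$,*
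$$
\mathcal D_k\chi_k(x)\ge\mathbb E[a\,e(x,y)]-o(1)\alpha-t^{-2}.
$$

*Proof.* Let $R=t^{-3}(\operatorname{tr}S_t)^{1/2}$. Define $\tilde\pi,\tilde a,\tilde\alpha$ by replacing $r$ with $\max(r,R)$. Lemma 2(i) still holds, with the same proof. Let $Q=Q_S$ be the law of the proposal given acceptance under $\tilde a$. This kernel is reversible for the measure $\mu=\tilde\alpha\tilde\pi$. For a $Q$-chain $(Y_i)$, put

$$
g_l(x)=\mathbb E_x\sum_{0\le i<l}e(Y_i,Y_{i+1}),\qquad \chi=-\frac1N\sum_{0\le l<N}g_l .
$$

Let $\chi_k$ be this function for $S=S_k$. Clearly $|\chi|\le N$. Since $g_{l+1}=g_1+Qg_l$, we have $Q\chi-\chi=g_1-g_N/N$.

Along the matrix geodesic from $S_{k-1}$ to $S_k$, the logarithmic derivative of the proposal density is $O(\delta_k(1+|z|^2))$. By Lemma 2(i), the two kernels $Q$ therefore differ by $O(\delta_k)$ in total variation. This gives the bound on $\chi_k-\chi_{k-1}$.

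If $r(x)<R$, then $\alpha\le Ct^{-3}$, by Lemma 2(i) applied along the top eigenvector of $S$. The drift inequality is then trivial. If $r(x)\ge R$, then $\tilde a=a$ and $\mathcal D_S\chi=\alpha(g_1-g_N/N)$. It remains to prove that $g_N=o(N)$ uniformly.

Let $\mathcal B=\{y:|y-x|_S\le t\}$. With probability $1-O(N/t)$, all of $Y_1,\dots,Y_N$ lie in $\mathcal B$. On $\mathcal B$, the density $\tilde\pi$ varies by a factor of at most $Ct^{4p}$, and $\tilde\alpha\ge ct^{-3p}$. Also, $q\operatorname{vol}(\mathcal B)=Ct^d$. Hence the law of $Y_1$, restricted to $\mathcal B$, is at most $t^C\mu/\mu(\mathcal B)$. Now write

$$
2\sum_{i=1}^{N-1}e(Y_i,Y_{i+1})=A^+-A^-+g_1(Y_1)-g_1(Y_N),
$$

where

$$
A^+=\sum_{i=1}^{N-1}\big(e(Y_i,Y_{i+1})-g_1(Y_i)\big),\qquad A^-=\sum_{i=1}^{N-1}\big(e(Y_{i+1},Y_i)-g_1(Y_{i+1})\big).
$$

Under the path measure started from $\mu$, the sum $A^+$ is a martingale. By reversibility, $A^-$ is a martingale in reversed time. By Azuma's inequality, each of the events $\{Y_1\in\mathcal B,|A^+|>N^{3/4}\}$ and $\{Y_N\in\mathcal B,|A^-|>N^{3/4}\}$ has measure at most $2\mu(\mathcal B)e^{-\sqrt N/8}$. Since $t^Ce^{-\sqrt N/8}\to0$, the claim follows. ∎

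### 3.2 Occupation estimates within a stage

**Lemma 4.** *For $\beta\in(\nu+2,4)$,*
$$
\mathbb E_t\sum_k\alpha_k\min(Z_k,t^{1/4})^{\beta-2}\,\mathbf 1\{Z_k\ge t^\epsilon\}\le Ct^{\beta/4}.
$$

*Proof.* Let $K_1$ be a large constant, to be fixed in Case 2.

*Case 1: $m_t\le K_1t^{1/4}$.* Put $V_k(x)=|x|_{S_k}^2+p(\chi_k(x)+N)$, and let $\Delta V=V_k(y)-V_k(x)$. For $V=V_k(x)\ge t^\epsilon$, Lemmas 2(ii) and 3 give

$$
\mathbb E[a\Delta V]\ge-(\nu+o(1))\alpha-pt^{-2},\qquad \mathbb E[a(\Delta V)^2]=(4+o(1))\alpha V .
$$

Let $\bar v=K_2\sqrt t$, with $K_2$ so large that $V_k(X_k)>\bar v/2$ implies $D_k\ge t^{1/4}$. Let $\psi\ge0$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Fix $j\ge2+1/\epsilon$, and define $F$ by $F(0)=0$ and

$$
F'(v)=v^{\beta/2-1}\Big(\frac v{v+t^{2\epsilon}}\Big)^j\psi(v/\bar v).
$$

Both $F(v)$ and $vF'(v)$ are at most $Ct^{\beta/4}$, and $F'\le Ct^{\beta/4-1/2}$. By (1) and Lemma 3, we may apply Lemma 1 to $f_k=F(V_k)$ with $B=Ct^{\beta/4}$. The drift at $X_k$ is bounded as follows.

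- If $V<t^\epsilon$, the drift is at least $-F(V)\ge-1/t$.
- If $t^\epsilon\le V\le\bar v/2$, then $VF''(V)\ge(\beta/2-1)F'(V)$. The drift is thus at least $(\beta-2-\nu-o(1))\alpha F'(V)-1/t$. When $Z_k\ge t^\epsilon$, we have $F'(V)\ge cZ_k^{\beta-2}$.
- If $V>\bar v/2$, the drift is at least $-Ct^{\beta/4-1/2}$. By (2), there are at most $C\sqrt t$ such steps.

Lemma 1 now bounds the contribution of the second group. The third group contributes at most $C\sqrt t\cdot t^{(\beta-2)/4}$.

*Case 2: $m_t>K_1t^{1/4}$.* It suffices to show that $\mathbb E_t\sum_k\alpha_k\le C\sqrt t$. Put

$$
G_k(x)=\frac{(x+M_k)^\top S_k^{-1}(x-M_k)}{m_t\,t^{1/4}}=\frac{|x|_{S_k}^2-m_k^2}{m_t\,t^{1/4}},\qquad f_k=\phi(G_k).
$$

Here $\phi\ge0$ is smooth and even, equals $g^2$ for $|g|\le1$, and is constant for $|g|\ge2$.

We check the hypothesis of Lemma 1 at $x=X_k$. The rank-one update of $T_{k-1}$ is in the direction $x-M_{k-1}$. Together with the change of divisor from $k-1$ to $k$, it multiplies $G$ by a factor in $[e^{-\delta_k},e^{\delta_k}]$. Since $g\phi'(g)$ is bounded, this changes $\phi(G)$ by $O(\delta_k)$. Adding $\Sigma_0\preceq T_k/k$ and updating the mean change $G$ by at most $C(m_t+D_k)D_k/(km_tt^{1/4})\le C\delta_k$.

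For large $K_1$, the inequality $|G_k|\le3$ forces $Z_k\asymp m_t$. Lemma 2(ii) then gives

$$
|\mathbb E[a\Delta G]|\le C\alpha t^{-1/2}/K_1,\qquad \mathbb E[a(\Delta G)^2]\asymp\alpha t^{-1/2},
$$

with constants independent of $K_1$. For large $K_1$, the drift is therefore at least $c\alpha_kt^{-1/2}$ when $|G_k|\le1/2$. It is at least $-Ct^{-1/2}$ when $1/2<|G_k|\le3$, and negligible when $|G_k|>3$. Finally, $|G_k|>1/2$ implies $D_k\ge ct^{1/4}$, which happens at most $C\sqrt t$ times. Lemma 1 completes the proof. ∎

**Lemma 5.** $\ \mathbb E_t\#\{k:w_k\ge t^{-\epsilon}\}\le t^{\omega+O(\epsilon)}$.

*Proof.* Let $\rho=t^{2\epsilon}(\operatorname{tr}S_t)^{1/2}$. A step with $r_k>\rho/2$ has $Z_k\ge t^\epsilon$ and $\alpha_k\ge c$. By Lemma 4 with $\beta=\nu+2+\epsilon$, the expected number of such steps is at most $t^{\omega+O(\epsilon)}$.

Apply Lemma 1 to $f=\min(r/\rho,1)^{2p+2}$. Its drift is always at least $-1$. For $r_k\le\rho/2$, Lemma 2(iii) bounds it below by $ct^{-4\epsilon}(r_k/\rho)^{2p}$, up to a negligible term. This lower bound is at least $t^{-O(\epsilon)}$ when $w_k\ge t^{-\epsilon}$. ∎

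Above the threshold this count can be improved. Put

$$
b_*=\frac{2-\nu}{4\min(\nu,d)}.
$$

If $\nu>\nu_c$, then $b_*<1/d$.

**Lemma 6.** *Let $\nu>\nu_c$ and $b\in(b_*,1/d)$. There is $\omega'<\omega$, independent of $L$ and $\epsilon$, such that on $\{s_t\ge t^b,\ \kappa_t\le t^\epsilon\}$,*
$$
\mathbb E_t\#\{k:t^\epsilon/2\le Z_k\le2t^\epsilon\}\le t^{\omega'+O(\epsilon)}.
$$

*Proof.* Choose $\theta\in(d-\min(\nu,d),d)$ such that $\omega':=1-b(d-\theta)<\omega$. With $\eta$ from Lemma 2(iv), put

$$
R=s_tt^{-b},\qquad \rho=\eta\big(e^{-L}\lambda_{\min}(S_t)\big)^{1/2},\qquad f=\big(\max(r,R)^{-\theta}-\rho^{-\theta}\big)_+ .
$$

Then $R\ge1$, $\ ct^{-\epsilon/2}s_t\le\rho\le Cs_t$ and $cs_t^{-d}\le q_k\le C\rho^{-d}$. We use $\alpha_k\le Cq_kr_k^d$ to bound the drift.

- If $r_k<R/\eta$, the drift is at least $-\alpha_kR^{-\theta}\ge-Cq_kR^{d-\theta}$.
- If $R/\eta\le r_k\le\rho$, it is at least $cq_kr_k^{d-\theta}\ge c\alpha_k\rho^{-\theta}$, by Lemma 2(iv).
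- If $r_k>\rho$, it is nonnegative. If also $Z_k\le K_0$, the proposals with $r(y)\le\rho/2$ make it at least $cq_k\rho^{d-\theta}$.

In all three cases,

$$
\mathcal D_kf(X_k)\ge t^{-O(\epsilon)}\rho^{-\theta}\alpha_k\mathbf 1\{Z_k\le K_0\}-C\rho^{-d}R^{d-\theta}.
$$

Lemma 1 and the inequality $bd<1$ give

$$
\mathbb E_t\sum_k\alpha_k\mathbf 1\{Z_k\le K_0\}\le t^{O(\epsilon)}\big(t^{b\theta}+t^{1-b(d-\theta)}\big)\le t^{\omega'+O(\epsilon)}.
$$

Next apply Lemma 1 to $(1+|x|_{S_k}^2)^{-d}$, whose drift is always at least $-\alpha_k$. By (5), the same bound holds for $\mathbb E_t\sum_k\alpha_kZ_k^{-2d-2}\mathbf 1\{Z_k>K_0\}$. To finish, note that $Z_k\ge t^\epsilon/2$ implies $r_k\ge ct^{\epsilon/2}s_t$, and hence $\alpha_k\ge c$. ∎

### 3.3 Growth and shape of the learned covariance

Define

$$
H_k=\tau_k^2+kr_k^4=\tau_k^2(1+w_k^4/k),\qquad \gamma_k=\frac{w_k+w_k^2}{k+w_k^4}.
$$

Since $w_k^2\le C_*(1+D_k^2)$, the first inequality in (1) gives, for $k\ge2$,

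$$
\gamma_k\le2k^{-1/2},\qquad \gamma_k\le2(1+w_k^2)/k\le C_*\delta_k . \tag{6}
$$

Pairing $\xi$ with $-\xi$ shows that $\mathbb E[a\,x^\top\xi]\le0$. Lemma 2(i) gives $a|\xi|\le3^pr$. Hence

$$
\mathbb E_kr_{k+1}^2\le r_k^2+C_*r_ks_k,\qquad \mathbb E_kr_{k+1}^4\le r_k^4+C_*(r_k^2s_k^2+r_ks_k^3).
$$

Now $H_{k+1}-H_k=2\tau_kr_{k+1}^2+(k+2)(r_{k+1}^4-r_k^4)+2r_k^4$ and $r_k^2\le\tau_k$. The conditional mean of this increment is thus at most $C_*\tau_k(r_k^2+r_ks_k)$. That is,

$$
\mathbb E_kH_{k+1}\le(1+C_*\gamma_k)H_k . \tag{7}
$$

The sum $\Gamma=\sum_k\gamma_k$ therefore controls the growth of the overall scale during a stage. The next lemma shows that it is much smaller than $L$ when the covariance is ill-conditioned. Above the threshold, the same is true when the covariance is too large.

**Lemma 7.** *We have $\mathbb E_t\Gamma\le C_*L^{2/3}$ in each of the following cases:*

*(i) $\kappa_t>t^\epsilon$;*

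*(ii) $\nu>\nu_c$ and $s_t\ge t^b$, where $b\in(b_*,1/d)$ is fixed.*

*Proof.* In case (ii) we may assume that $\kappa_t\le t^\epsilon$, since otherwise case (i) applies.

*Step 1: a quadratic form.* In case (ii), put $\Lambda=0$ and choose $\beta\in(2,\nu+2)$ with $\beta/4>\omega'$.

In case (i), choose $\beta\in(\nu+2,\min\{4,\nu+3\})$ and put $\epsilon'=\epsilon/(2d)$. At most $d-1$ eigenvalues of $T_t$ lie in $[t^{-\epsilon}\tau_t,\tau_t]$. We can therefore choose $\Lambda$ in this interval so that $T_t$ has no eigenvalue in $(t^{-\epsilon'}\Lambda,t^{\epsilon'}\Lambda)$. Throughout the stage, each eigenvalue of $T_k$ is then either at least $t^{\epsilon'}\Lambda$ or at most $e^Lt^{-\epsilon'}\Lambda$. At least one is of the second kind. Let $\Pi_k$ be the orthogonal projection onto the eigenvectors of the second kind.

In both cases set

$$
A_k=\frac k{\sigma^2}(T_k+\Lambda I)^{-1}\preceq S_k^{-1},\qquad W_k(x)=x^\top A_kx,\qquad W_0=t^{2\epsilon},
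$$

and abbreviate $W=W_k(X_k)$. The eigenvalues of $T_k+\Lambda I$ lie in $[t^{-\epsilon}\tau_t,C_*\tau_k]$. Therefore

$$
w_k^2\le1+C_*W,\qquad W\le Ct^\epsilon w_k^2,\qquad W_k(M_k)\le Ct^\epsilon . \tag{8}
$$

*Step 2: its drift.* Suppose that $W\ge W_0/4$. By (8), $w_k\ge ct^{\epsilon/2}$. Put $\hat x=X_k/|X_k|$. As $t\to\infty$, we then have $a\to1$ and $y/r(y)-\hat x\to0$ in probability, uniformly. By symmetry, $|y|>|x|$ with probability at least $1/2$. Applying (4) with $F=aS_kA_ky$, and using $\Delta W=2\xi^\top A_ky-\xi^\top A_k\xi$, we get

$$
\mathbb E[a\Delta W]\le\operatorname{tr}(S_kA_k)-p\,\hat x^\top S_kA_k\hat x+o(1).
$$

Also $\mathbb E[a(\Delta W)^2]\le(4+o(1))W$. Hence

$$
\mathcal D_kW_k^{\beta/2}\le\frac\beta2W^{\beta/2-1}\Big[\operatorname{tr}(S_kA_k)-p\,\hat x^\top S_kA_k\hat x+\beta-2+o(1)\Big]. \tag{9}
$$

In case (ii), the bracket is $\beta-\nu-2+o(1)$, which is negative. In case (i), we have $S_kA_k=I-\Pi_k+o(1)$, so the bracket is at most $\beta-\nu-3+p|\Pi_k\hat x|^2+o(1)$.

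Call a step *intermediate* if $4W_0\le W<K\sqrt k$, where $K=L^{1/3}$, and give it the weight $v_k=k^{-\beta/4}W^{\beta/2-1}$. In case (i), call an intermediate step *exceptional* if $p|\Pi_k\hat x|^2\ge(\nu+3-\beta)/2$. The bracket in (9) is at most $-c_*$ at all other intermediate steps, and it is always at most $C_*$.

*Step 3: the exceptional steps have expected total weight $o(1)$.* At such a step, a fixed fraction of $X_k$ lies in the range of $\Pi_k$, and $|M_k|=o(|X_k|)$. Thus both $Z_k^2$ and $D_k^2$ are at least $ct^{\epsilon'}W$.

By (2), at most $Ct^{(1-\epsilon')/2}$ exceptional steps have $W\ge t^{(1-\epsilon')/2}$. Each has weight at most $Ct^{-1/2}$.

The remaining exceptional steps satisfy $W\le Ct^{-\epsilon'/2}\min(Z_k,t^{1/4})^2$, $Z_k\ge t^\epsilon$ and $\alpha_k\ge c$. By Lemma 4, their expected total weight is at most $Ct^{-\epsilon'(\beta-2)/4}$.

*Step 4: the intermediate steps have expected total weight at most $C_*K^{\beta/2}$.* Take

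$$
f_k=\min\big\{\max(W_k,W_0)/\sqrt k,\ K\big\}^{\beta/2}.
$$

Since $T_k$ increases, $f_k-f_{k-1}\le f_k/k$. Moreover, $\mathbb E_t\sum_kf_k(X_k)/k=o(1)$. Indeed, $f_k=o(1)$ when $W\le W_0$, and by Lemma 5 the expected number of other steps is $o(t)$.

The drift of $f_k$ is nonpositive when $W\ge K\sqrt k$, and negligible when $W<W_0/4$. When $W_0/4\le W<4W_0$, it is at most $t^{-\beta/4+O(\epsilon)}$. These last steps contribute $o(1)$ in expectation. In case (i) this follows from Lemma 5 and $\omega<\beta/4$. In case (ii) it follows from Lemma 6 and $\omega'<\beta/4$.

At an intermediate step, the drift is at most $k^{-\beta/4}$ times the right side of (9), up to a negligible term. Identity (3) and Step 3 now yield

$$
\mathbb E_t\sum_{k\text{ intermediate}}v_k\le C_*K^{\beta/2}+o(1).
$$

*Step 5: the bound on $\Gamma$.* There are three groups of steps.

- If $W<4W_0$, then $w_k\le Ct^\epsilon$. Splitting at $w_k=t^{-\epsilon}$ and using Lemma 5, the expected contribution is at most $Ct^{-\epsilon}+t^{\omega-1+O(\epsilon)}=o(1)$.
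- At an intermediate step, $\gamma_k\le C_*W/k\le C_*K^{2-\beta/2}v_k$. The expected contribution is at most $C_*K^2$.
- If $W\ge K\sqrt k$, then $D_k^2\ge W/2$ by (8). By (1) and (6), $\gamma_k\le C_*\delta_k/K$. The contribution is at most $C_*L/K+2t^{-1/2}$.

Since $K^2=L/K=L^{2/3}$, the lemma follows. ∎

**Lemma 8.** *Almost surely, $\log\kappa_n=o(\ell_n)$. If $\nu>\nu_c$, then also $s_n\le n^{b_*+o(1)}$ a.s.*

*Proof.* Divide time into consecutive stages, starting at $1=t_1<t_2<\cdots$. At most $1+\ell_n/L$ of them start by time $n$. Fix one of the two cases of Lemma 7. Call a stage, other than the first, *good* if it satisfies that case.

By (6), the sums $\Gamma$ are bounded by a constant. Lemma 7 and the martingale strong law show that the good stages starting by time $n$ have total $\Gamma$ at most $(C_*L^{-1/3}+o(1))\ell_n$, a.s. The steps with $w_k^2>L\sqrt k$ satisfy $\gamma_k\le C_*\delta_k/L$, by (6). Up to time $n$ they contribute at most $C_*\ell_n/L$.

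Let $u_j$ be the first time in stage $j$ with $w_k^2\le L\sqrt k$, if there is one. Note that $u_1=1$ and $H_{u_j}\le(1+L^2)\tau_{u_j}^2$. By (7), the maximal inequality for nonnegative supermartingales and the Borel–Cantelli lemma, there is an a.s. finite $\Xi$ such that

$$
H_n\le\Xi\,j^2H_{u_j}\exp\Big(C_*\sum_{u_j\le k<n}\gamma_k\Big)\qquad\text{for all }j\text{ and all }n\ge u_j .
$$

Given $n$, take the last $u_j\le n$ whose stage is not good. Each $k\in[u_j,n)$ lies in stage $j$, lies in a good stage, or has $w_k^2>L\sqrt k$. Consequently

$$
\log\tau_n\le\log\tau_{t_j}+(C_*L^{-1/3}+o(1))\ell_n . \tag{10}
$$

In case (i), $\tau_{t_j}\le Cn^\epsilon\lambda_{\min}(T_n)$. Thus $\limsup_n\log\kappa_n/\ell_n\le\epsilon+C_*L^{-1/3}$. Letting $\epsilon\to0$ and $L\to\infty$ proves the first claim, since $\kappa_n$ is bounded away from zero.

In case (ii), $\tau_{t_j}\le Cn^{1+2b}$. Insert $\ell_n\le(d+1)\log\tau_n+O(1)$ in (10), and let $L\to\infty$ and then $b\downarrow b_*$. ∎

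The last lemma bounds the number of steps that the chain can take while its covariance stays polynomially bounded.

**Lemma 9.** *Let $\nu<d$, $\theta\in(0,d-\nu)$ and $B>0$. Almost surely, for all large powers of two $n$ with $\ell_n\le B\log n$,*
$$
n^{1-O(\epsilon)}\le\min\Big\{n^{\omega d/\theta},\ n^\omega\max_{k\le n}s_k^{d-\theta}\Big\}.
$$

*Proof.* Let $\bar n$ be the first time $k$ at which $\kappa_k>n^\epsilon$, $\ell_k>B\log n$ or $k=n$. Call a time $k<\bar n$ *outer* if $w_k\ge n^{-\epsilon}$, and *inner* otherwise. Let $\mathcal N$ be the number of outer times.

Use stages with $L=1$. Those starting before $\sqrt n$ together contain $O(\sqrt n)$ steps, and at most $1+B\log n$ stages start before $\bar n$. Lemma 5, applied with $2\epsilon$, gives $\mathbb E\mathcal N\le n^{\omega+O(\epsilon)}$.

Take $\eta$ from Lemma 2(iv), and put $f=\max(r,1/\eta)^{-\theta}$ and $U_k=s_k^\theta f(X_k)$. If $s_{k+1}>s_k$, then $w_{k+1}>1$ and hence $U_{k+1}<1$. Therefore

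$$
U_{k+1}\le s_k^\theta f(X_{k+1})+\mathbf 1\{w_{k+1}>1\}.
$$

At an inner time, $r_k^2=o(\lambda_{\min}(S_k))$ and $\mathcal D_kf(X_k)\le-cq_kr_k^{d-\theta}$. For $r_k\ge1/\eta$, this follows from Lemma 2(iv) with $R=1$, since $f\le r^{-\theta}$ with equality at $X_k$. For $r_k<1/\eta$, the function $f$ is maximal at $X_k$, and it suffices to consider proposals with $2/\eta\le|y|\le3/\eta$. As $q_k\ge cs_k^{-d}$, we obtain $s_k^\theta\mathcal D_kf(X_k)\le-cw_k^{d-\theta}$.

At an outer time,

$$
s_k^\theta\mathcal D_kf(X_k)\le s_k^\theta\,\mathbb E|X_k+\xi|^{-\theta}\le C\kappa_k^{\theta/2}\le n^{O(\epsilon)}.
$$

For every stopping time $n'\le\bar n$, it follows that

$$
\mathbb E\Big[U_{n'}+c\sum_{k<n',\ k\text{ inner}}w_k^{d-\theta}\Big]\le n^{\omega+O(\epsilon)}.
$$

So there is $G=n^{\omega+O(\epsilon)}$ such that, with probability at least $1-n^{-\epsilon}$,

$$
\mathcal N\le G,\qquad\max_{k\le\bar n}U_k\le G,\qquad\sum_{k\text{ inner}}w_k^{d-\theta}\le G .
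$$

On this event, $1/w_k\le\min\{G^{1/\theta}/\eta,\ s_k\}$. Hence

$$
\bar n-1\le G+G\min\Big\{G^{1/\theta}/\eta,\ \max_{k\le n}s_k\Big\}^{d-\theta}.
$$

By the Borel–Cantelli lemma, this holds for all large powers of two. By Lemma 8, $\bar n=n$ for all large $n$ with $\ell_n\le B\log n$. ∎

### 3.4 Proof of Theorem 1

*Part (a).* The condition $\nu<\nu_c$ is equivalent to $\omega d<d-\nu$. Choose $\theta$ strictly between these two numbers. For small $\epsilon$ and large $n$, the inequality of Lemma 9 cannot hold. Since $B$ is arbitrary and $\ell_n$ increases, $\ell_n/\log n\to\infty$ a.s. Hence $\log\tau_n/\log n\to\infty$, and in particular infinitely many proposals are accepted.

The proposal made at time $k$ has norm below $k^{-2}\lambda_{\min}(S_k)^{1/2}$ with probability $O(k^{-2})$. This therefore happens only finitely often. Let $n$ be large, and let $k<n$ be the time at which the current point $X_n$ was proposed. Then

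$$
\tau_n\le\tau_k+nr_n^2\le(\sigma^{-2}n^5\kappa_k+n)\,r_n^2 .
$$

Lemma 8 gives $\log\kappa_k=o(\log\tau_n)$. Thus $\log r_n\ge(\frac12-o(1))\log\tau_n$, which proves (a).

*Part (b), growth exponent.* Lemma 8 gives $s_n\le n^{b_*+o(1)}$, so $\ell_n=O(\log n)$ and $\kappa_n=n^{o(1)}$. Suppose that $\nu<d$. Letting $\epsilon\to0$ and $\theta\uparrow d-\nu$ in Lemma 9 gives $\max_{k\le n}s_k\ge n^{b_*-o(1)}$, because $(1-\omega)/\nu=b_*$. By the upper bound, the maximum is attained at some $k=n^{1-o(1)}$. Hence $s_n\ge\sqrt{k/n}\,s_k\ge n^{b_*-o(1)}$. Since $\kappa_n=n^{o(1)}$, all eigenvalues of $S_n$ equal $n^{2b_*+o(1)}$.

*Part (b), strong law.* We no longer assume that $\nu<d$. Since $b_*d<1$, we have $1/q_k\le k^{1-c}$ for all large $k$.

Let $h$ be a Borel function with $|h|\le Cr^{-\theta}$ for some $\theta>d/2$. The conditional variance of $h(X_{k+1})$ is at most $2q_k\int h^2+2\alpha_kh(X_k)^2\le Cq_k$. The series $\sum_k(h(X_{k+1})-\mathbb E_kh(X_{k+1}))/(kq_k)$ therefore converges a.s. Summation by parts and (1) give

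$$
\sum_{k\le n}\frac{h(X_{k+1})-h(X_k)}{q_k}=O\big(n^{1-c}(1+\ell_n)\big)=o(n).
$$

By Kronecker's lemma,

$$
\frac1n\sum_{k\le n}\frac{\mathcal D_kh(X_k)}{q_k}\to0\quad\text{a.s.} \tag{11}
$$

We first prove that the empirical measures are tight. Now call $k$ *outer* if $w_k\ge k^{-\epsilon}$, and *inner* otherwise. By Lemma 5, Markov's inequality and the Borel–Cantelli lemma, the $j$-th stage eventually contains at most $j^2t_j^{\omega+O(\epsilon)}$ outer times. There are thus at most $n^{\omega+O(\epsilon)}$ outer times up to $n$. Along inner times, $r_k^2/\lambda_{\min}(S_k)\to0$.

Take $h=r^{-\theta}$, with $\theta\in(\max\{d/2,d-\nu\},d)$ and $(d-\theta)/d<1-\omega$. At large inner times, Lemma 2(i) and (iv) give $\mathcal D_kh/q_k\ge cr_k^{d-\theta}-C$. At large outer times,

$$
\mathcal D_kh/q_k\ge-r_k^{-\theta}/q_k\ge-k^{(d-\theta)/d+O(\epsilon)},
$$

and for small $\epsilon$ these lower bounds sum to $o(n)$. By (11), $n^{-1}\sum_{k\le n,\ k\text{ inner}}r_k^{d-\theta}$ is a.s. bounded. This proves tightness.

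We next identify the limit. Put $\mathcal Kh(x)=\int a(x,y)h(y)\,dy$ and $\lambda=\mathcal K1$. The function $\lambda$ is positive and continuous. Let $h$ be bounded with compact support. Then $\mathcal Kh$ is bounded and continuous, and $\mathcal D_kh/q_k$ is uniformly bounded. Along inner times, $\mathcal D_kh/q_k\to\mathcal Kh-\lambda h$ uniformly on compact sets. Tightness and (11) give

$$
\frac1n\sum_{k\le n}(\mathcal Kh-\lambda h)(X_k)\to0\quad\text{a.s.} \tag{12}
$$

Apply (12) to a countable dense family of continuous functions with compact support. Almost surely, every weak limit $\mu$ of the empirical measures satisfies

$$
\lambda(y)\mu(dy)=\Big(\int a(x,y)\mu(dx)\Big)dy .
$$

So $\mu$ has a density $u\pi$, and $u(y)=\varphi(\pi(y))$, where

$$
\varphi(l)=\frac{\int\min(\pi(x),l)\,u(x)\,dx}{\int\min(\pi(x),l)\,dx}.
$$

The numerator and denominator are positive concave functions of $l$, so $\varphi$ is locally Lipschitz on $(0,\infty)$. For almost every $l$,

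$$
\varphi'(l)\int\min(\pi(x),l)\,dx=\int_{\{\pi>l\}}\big(\varphi(\pi(x))-\varphi(l)\big)\,dx .
$$

On any interval $[l_0,\pi(0)]$ with $l_0>0$, this gives $|\varphi'(l)|\le C\int_l^{\pi(0)}|\varphi'|$. By Gronwall's inequality, $\varphi$ is constant on $(0,\pi(0)]$. Thus $\mu=\pi$, and the empirical measures converge weakly to $\pi$.

Finally, let $f$ be a bounded Borel function with compact support, and take $h=f/\lambda$ in (12). We obtain

$$
\lim_n\frac1n\sum_{k\le n}f(X_k)=\pi(\mathcal Kh)=\pi(\lambda h)=\pi(f).
$$

Tightness extends this to every bounded Borel $f$. ∎

## 4 Discussion on the assumptions

We assumed neither stability of the iterates nor a containment condition. Part (b) shows that boundedness of the learned covariance is not necessary for correct sampling. Its growth exponent, $(2-\nu)/(2\nu)$, is half that of the sample covariance of independent draws from $\pi$.

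The proof uses the Gaussian form of the proposal in (4), the elliptical power-law form of the target in Lemma 2, and the equal weighting of past samples in (1). We make no claim for other proposals or weights, or for $\Sigma_0=0$.

The theorem is asymptotic. For the Cauchy distribution in dimension five, the competing exponents $1-\nu/d$ and $\omega$ differ by only $1/20$. The escape may therefore be hard to detect in a short run.

## 5 Conclusion

For Student targets with $\nu<2$, the adaptive Metropolis algorithm is consistent above $\nu_c=2d/(d+4)$ and transient below it. The critical case $\nu=\nu_c$, which includes the four-dimensional Cauchy distribution, remains open. It would also be useful to find the rate of convergence above the threshold, and to determine how heavy-tailed proposals move the threshold.
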